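# A Short Convergence Proof for Gradient Tree Backup and Retrace

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based temporal difference methods make off-policy evaluation stable under linear function approximation. Touati, Bacon, Precup and Vincent proved that their gradient versions of Tree Backup and Retrace, as well as GTD and GTD2, have mean square error $O(1/k)$ without projection or averaging. Their proof diagonalizes a nonsymmetric saddle-point matrix and imports bounds on its eigenvalues and eigenvectors. We give a short, self-contained proof that replaces this spectral analysis by the expansion of one square. It applies to the original step-sizes and yields the original finite-sample bound with its prefactor, the condition number of the feature covariance matrix, removed.

## 1. Introduction

An off-policy learner evaluates one policy from data collected under another. With bootstrapping and function approximation, its updates can diverge, and Touati et al. (2018) showed that this happens for Tree Backup (Precup et al., 2000) and Retrace (Munos et al., 2016). They stabilized both algorithms through the saddle-point formulation of Liu et al. (2015). Their main theorem, Proposition 4 of their paper, is an explicit $O(1/k)$ bound on the mean square error of the last iterate.

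The obstacle to such a bound is that the objective has no curvature in the primal variable. The Euclidean argument for stochastic gradient descent therefore dissipates only the dual error. The original proof moves to an eigenbasis of the mean update matrix. This requires four facts from Du et al. (2017), who build on Benzi & Simoncini (2006): real diagonalizability, a lower and an upper bound on the eigenvalues, and a bound on the conditioning of the eigenvectors.

In this paper, we show that none of these facts is needed. After we subtract a fixed linear function of the dual variable from the primal variable, its mean update becomes exactly a gradient step on the primal objective. We add the square of this corrected variable to the Euclidean error. The usual stochastic gradient argument then goes through, and it needs no outside result beyond elementary inequalities.

## 2. Background and notation

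Consider a Markov Decision Process with discount $\gamma\in[0,1)$, a target policy $\pi$, a behavior policy $\mu$ and features $\phi(s,a)\in\mathbb R^d$. The action-value function of $\pi$ is approximated by $\theta^\top\phi$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_H^2\triangleq x^\top Hx$, and $c(H)\triangleq\|H\|\|H^{-1}\|\ge1$.

**Gradient off-policy algorithms:** Let $\phi_k=\phi(s_k,a_k)$, and let $e_k=\lambda\gamma\kappa(s_k,a_k)e_{k-1}+\phi_k$ be the eligibility trace. Tree Backup takes $\kappa=\pi$ and Retrace takes $\kappa=\min(1,\pi/\mu)$. A transition with reward $r_k$ provides the estimates

$$
\hat A_k=e_k\big(\gamma\mathbb E_\pi\phi(s_{k+1},\cdot)-\phi_k\big)^\top,\qquad \hat b_k=r_ke_k,\qquad \hat M_k=\phi_k\phi_k^\top .
$$

Their stationary means are denoted by $A$, $b$ and $M$. The objective is the mean squared projected Bellman error, $\mathrm{MSPBE}(\theta)=\frac12\|A\theta+b\|^2_{M^{-1}}$. For step-sizes $\alpha_k$ and a ratio $\beta>0$, the updates are

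$$
\theta_{k+1}=\theta_k-\alpha_k\hat A_k^\top\omega_k,\qquad
\omega_{k+1}=\omega_k+\beta\alpha_k(\hat A_k\theta_k+\hat b_k-\hat M_k\omega_k).
$$

From these definitions we will use only the form of the updates and the fact that $M$ is symmetric positive semidefinite. The analysis thus also covers GTD and GTD2 (Sutton et al., 2009a,b).

With $z_k\triangleq(\theta_k,\omega_k/\sqrt\beta)$, the updates read

$$
z_{k+1}=z_k-\alpha_k(\hat G_kz_k-\hat g_k),\qquad
\hat G_k\triangleq\begin{pmatrix}0&\sqrt\beta\hat A_k^\top\\-\sqrt\beta\hat A_k&\beta\hat M_k\end{pmatrix},\quad
\hat g_k\triangleq\begin{pmatrix}0\\ \sqrt\beta\,\hat b_k\end{pmatrix}. \tag{1}
$$

Define $G$ and $g$ in the same way from $A$, $b$ and $M$.

**Assumption 1.** *Both $A$ and $M$ are invertible.*

The solution of $Gz=g$ is then $z^\star=(\theta^\star,0)$, where $\theta^\star=-A^{-1}b$. The Hessian of the MSPBE and its extreme eigenvalues are

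$$
S\triangleq A^\top M^{-1}A,\qquad \delta\triangleq\lambda_{\min}(S)>0,\qquad \rho\triangleq\lambda_{\max}(S).
$$

## 3. Stability with a corrected primal variable

Put $B\triangleq\sqrt\beta A$, $N\triangleq\beta M$ and $K\triangleq B^\top N^{-1}$, so that $KB=S$ and $KN=B^\top$. For $z=(x,y)$, define the corrected primal variable

$$
Tz\triangleq x-Ky .
$$

Since $Gz=(B^\top y,\;Ny-Bx)$, we have two identities:

$$
z^\top Gz=\|y\|_N^2,\qquad TGz=Sx. \tag{2}
$$

The first says that the Euclidean norm dissipates the dual error. The second says that, when $x=\theta-\theta^\star$, the corrected variable moves along the negative gradient of the MSPBE, whatever the value of $y$. We combine them by setting $P\triangleq I+2T^\top T$, that is,

$$
\|z\|_P^2=\|z\|^2+2\|x-Ky\|^2 .
$$

**Proposition 1.** *Under Assumption 1, let $\beta\ge4\rho/\lambda_{\min}(M)$. Then for every $z=(x,y)$,*

$$
\|z\|^2\le\|z\|_P^2\le4\|z\|^2,\qquad \|(0,y)\|_P^2\le\tfrac32\|y\|^2, \tag{3}
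$$

$$
2z^\top PGz\ge\delta\|z\|_P^2+\delta\|z\|^2. \tag{4}
$$

(See Appendix A for the proof.)

In (4), the first term on the right gives the contraction. The second will absorb the noise in $\hat G_k$.

## 4. Convergence Rate Analysis

Let $\mathbb E_k$ denote expectation conditional on $z_0$ and on the samples before time $k$. We suppose that $E_0\triangleq\mathbb E\|z_0-z^\star\|^2$ is finite, since otherwise there is nothing to prove.

**Assumption 2.** *For all $k$, we have $\mathbb E_k\hat G_k=G$, $\mathbb E_k\hat g_k=g$ and $\|\mathbb E_k[\hat G_k^\top\hat G_k]\|\le L_G$, where $L_G$ is a constant.*

**Assumption 3.** *For all $k$, the bound $\mathbb E_k\|\hat G_kz-\hat g_k\|^2\le\sigma^2(1+\|z\|^2)$ holds at $z=z^\star$.*

These are the hypotheses used in the proof of Touati et al. (2018, Appendix E), and we comment on them below. The noise at the solution and its size are

$$
\varepsilon_k\triangleq\hat G_kz^\star-\hat g_k,\qquad \nu^2\triangleq\sup_k\mathbb E\|\varepsilon_k\|^2 .
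$$

Assumption 3 serves only to give $\nu^2\le\sigma^2(1+\|z^\star\|^2)$.

**Proposition 2.** *Under Assumptions 1 and 2, let $\nu<\infty$, $\beta\ge4\rho/\lambda_{\min}(M)$ and*

$$
\alpha_k=\frac{\alpha_0}{1+h\delta\alpha_0k},\qquad 0<\alpha_0\le\frac{\delta}{8L_G},\qquad 0\le h\le\frac12 .
$$

*Then for all $k\ge0$,*

$$
\mathbb E\|z_k-z^\star\|^2\le\frac{4E_0}{(1+\delta\alpha_0k/2)^2}+\frac{3\nu^2\alpha_k}{(1-h)\delta}. \tag{5}
$$

*Outline (Appendix B has the complete proof).* Expand $\|z_{k+1}-z^\star\|_P^2$. Bound the linear term by (4) and the quadratic term by (3). What remains is the scalar recursion of strongly convex stochastic gradient descent.

The main theorem of Touati et al. is a special case. The step-size printed in their statement differs from the one analyzed in their appendix. These are (a) and (b) below, and we prove the bound for both.

**Proposition 3.** *Under Assumptions 1–3, let $\beta=8\rho/\lambda_{\min}(M)$ and $\zeta=2\times9^2c(M)^2\rho^2+32c(M)L_G$. Take either*

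$$
\text{(a)}\quad\alpha_k=\frac{9^2\times2\delta}{8\delta^2(k+2)+9^2\zeta}
\qquad\text{or}\qquad
\text{(b)}\quad\alpha_k=\frac{144\,\delta}{8^2\delta^2(k+2)+9^2\zeta}.
$$

*Then for all $k\ge0$,*

$$
\mathbb E\|z_k-z^\star\|^2\le9^2\times8\left\{\frac{(8\delta+9\zeta)^2E_0}{(8^2\delta^2k+9^2\zeta)^2}+\frac{8\sigma^2(1+\|z^\star\|^2)}{8^2\delta^2k+9^2\zeta}\right\}. \tag{6}
$$

(Appendix C obtains this by substitution in (5).)

The original bound is the right side of (6) multiplied by $c(M)\ge1$, so it follows at once. The initial error decays as $O(1/k^2)$ and the noise term as $O(1/k)$. The factor $c(M)$ was the cost of passing to an eigenbasis and back, whereas the constants in (3) are absolute. The conditioning of $M$ can still enter through $\delta$, $\sigma$ and $\zeta$.

**Unbiased samples:** Conditional unbiasedness is not among the numbered assumptions of Touati et al., but their proof invokes it explicitly. It holds when the samples, including their traces, are drawn independently from the stationary law. It cannot be dropped, as the following example shows.

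Take one action, $\gamma=0$, $\phi\equiv1$ and $z_0=0$. Let there be two states, with rewards $+1$ and $-1$. The chain starts uniformly and switches state with probability $p>0$. Then $\hat A_k=-1$, $\hat M_k=1$, $c(M)=1$ and $z^\star=0$. All constants in (6) can be chosen independently of $p$. Until the first switch, the iterates are those of the noiseless problem with $b=\pm1$, which tend to $(\pm1,0)$ by Proposition 2. Choosing $k$ large and then $p$ small gives $\mathbb E\|z_k\|^2>1/2$, while the right side of (6) is below $1/2$. A bound for Markov samples must therefore depend on mixing.

**The variance bound:** Touati et al. write the inequality of Assumption 3 at $z_k$ and apply it at $z^\star$. For square-integrable i.i.d. samples independent of $z_0$, the first form implies the second. Indeed, the function $f(z)=\mathbb E\|\hat G_0z-\hat g_0\|^2-\sigma^2(1+\|z\|^2)$ is continuous, and the first form says that $f(z_k)\le0$ almost surely. Proposition 2, which does not use Assumption 3, gives $z_k\to z^\star$ in probability under (a) or (b). Hence $f(z^\star)\le0$.

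## 5. Related Work and Discussion

| Paper | Setting | Source of contraction |
|---|---|---|
| Touati et al. (2018), using Du et al. (2017) | Iteration (1) | Diagonalization, two eigenvalue bounds and an eigenvector bound |
| Qu & Li (2019) | Deterministic, nonquadratic | Quadratic form with a cross term, checked by a Schur complement estimate |
| Du & Hu (2019) | Batch or variance-reduced, nonquadratic | Coupled recursions for the primal and tracking errors |
| Kaledin et al. (2020) | Linear, two timescales, Markov noise | Time-varying change of variables |
| An & Lu (2025) | Continuous-time quadratic games | Modified norm with a small parameter |
| This paper | Iteration (1) | The identities (2) and the expansion of a square |

*Table 1. How contraction is obtained in related analyses. The four middle rows treat more general problems and do not state the bound of Touati et al.*

**Modified norms:** Adding a cross term to a partly dissipated energy is an established idea. It underlies hypocoercivity (Villani, 2009), which An & Lu (2025) apply to gradient descent-ascent. The closest precedent for our argument is Qu & Li (2019), whose cross term is a scalar multiple of the coupling matrix. In our notation, their Theorem 1 certifies a decay rate for the squared norm of at most $\lambda_{\min}(A^\top A)/(4\lambda_{\max}(M))\le\delta/4$. Under schedule (b), where $\alpha_k\sim9/(4\delta k)$, that rate would give at best $k^{-9/16}$.

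One can also define a norm through the Lyapunov equation $G^\top P+PG=I$, as in Srikant & Ying (2019). Explicit constants then require separate estimates on its solution. Proposition 1 supplies the rate $\delta$ and an absolute bound on the conditioning together.

**Changes of variables:** The identity $TGz=Sx$ is one row of block Gaussian elimination. Chen & Wei (2022) use this elimination to design new primal-dual algorithms, while here it appears only in the analysis. The corrected variable is also the first-order form of the slow variable in singular perturbation theory (Kokotović et al., 1986). Du & Hu (2019) correct the dual variable instead.

Our contribution is the choice $\|z\|^2+2\|Tz\|^2$, for which the drift estimate reduces to expanding a square, and its use to prove (6). The treatment of the final scalar recursion is standard and goes back to Chung (1954).

## 6. Conclusion

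The finite-sample bound for gradient Tree Backup, gradient Retrace, GTD and GTD2 follows from the ordinary stochastic gradient argument once one square is added to the error. The proof needs no information about the eigenvalues or eigenvectors of $G$. It also removes the prefactor $c(M)$ and allows any step-size ratio $\beta\ge4\rho/\lambda_{\min}(M)$.

## A. Proof of Proposition 1

Since $N\succeq4\rho I$, we have $KK^\top=B^\top N^{-2}B\preceq S/(4\rho)\preceq I/4$. Thus $\|K\|^2\le1/4$ and $\|T\|^2=\|I+KK^\top\|\le5/4$, which gives (3).

Let $u=Tz$, so that $x-u=Ky$. By (2) and the expansion of $\|x-u\|_S^2$,

$$
\begin{aligned}
z^\top PGz&=\|y\|_N^2+2u^\top Sx\\
&=\|x\|_S^2+\|u\|_S^2+\|y\|_N^2-\|Ky\|_S^2\\
&\ge\delta\|x\|^2+\delta\|u\|^2+(4\rho-\rho/4)\|y\|^2\\
&\ge\delta\big(\|z\|^2+\|u\|^2\big).
\end{aligned}
$$

Multiplying by two gives (4). ∎

## B. Proof of Proposition 2

Let $\Delta_k=z_k-z^\star$, so that $\Delta_{k+1}=\Delta_k-\alpha_k(\hat G_k\Delta_k+\varepsilon_k)$. We have $\mathbb E_k\varepsilon_k=0$. Moreover, the first block of $\varepsilon_k$ vanishes, by (1) and $z^\star=(\theta^\star,0)$. The two parts of (3) therefore give

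$$
\mathbb E_k\|\hat G_k\Delta_k+\varepsilon_k\|_P^2\le2\,\mathbb E_k\|\hat G_k\Delta_k\|_P^2+2\,\mathbb E_k\|\varepsilon_k\|_P^2\le8L_G\|\Delta_k\|^2+3\,\mathbb E_k\|\varepsilon_k\|^2 .
$$

Together with (4), this yields

$$
\begin{aligned}
\mathbb E_k\|\Delta_{k+1}\|_P^2&=\|\Delta_k\|_P^2-2\alpha_k\Delta_k^\top PG\Delta_k+\alpha_k^2\,\mathbb E_k\|\hat G_k\Delta_k+\varepsilon_k\|_P^2\\
&\le(1-\delta\alpha_k)\|\Delta_k\|_P^2-\alpha_k(\delta-8L_G\alpha_k)\|\Delta_k\|^2+3\alpha_k^2\,\mathbb E_k\|\varepsilon_k\|^2 .
\end{aligned}
$$

Since $8L_G\alpha_k\le\delta$, the sequence $v_k=\mathbb E\|\Delta_k\|_P^2$ satisfies

$$
v_{k+1}\le(1-\delta\alpha_k)v_k+3\nu^2\alpha_k^2. \tag{7}
$$

Jensen's inequality gives $L_G\ge\|G\|^2\ge\|N\|^2\ge\delta^2$, so the factors $1-\delta\alpha_k$ are positive.

Put $C=3\nu^2/((1-h)\delta)$. Because $\alpha_k-\alpha_{k+1}=h\delta\alpha_k\alpha_{k+1}\le h\delta\alpha_k^2$, inequality (7) implies

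$$
v_{k+1}-C\alpha_{k+1}\le(1-\delta\alpha_k)(v_k-C\alpha_k).
$$

Hence $v_k\le C\alpha_k+v_0\prod_{j<k}(1-\delta\alpha_j)$. As $h\le1/2$,

$$
\prod_{j<k}(1-\delta\alpha_j)\le\exp\Big(-\sum_{j<k}\delta\alpha_j\Big)\le\exp\Big(-\int_0^k\frac{\delta\alpha_0\,dt}{1+\delta\alpha_0t/2}\Big)=\frac1{(1+\delta\alpha_0k/2)^2}.
$$

Finally, (3) gives $\mathbb E\|\Delta_k\|^2\le v_k$ and $v_0\le4E_0$, which proves (5). ∎

## C. Proof of Proposition 3

Both schedules have the form in Proposition 2, with $h=4/81$ for (a) and $h=4/9$ for (b). Since $\zeta\ge162\delta^2$ and $\zeta\ge32L_G$, both satisfy

$$
\frac{128\,\delta}{81\,\zeta}\le\frac{144\,\delta}{82\,\zeta}\le\alpha_0\le\frac{2\delta}{\zeta}\le\frac{\delta}{16L_G}.
$$

So Proposition 2 applies. Write $D_k=64\delta^2k+81\zeta$. The lower bound on $\alpha_0$ gives $1+\delta\alpha_0k/2\ge D_k/(81\zeta)$. The first term of (5) is therefore at most $9^2\times4\,(9\zeta)^2E_0/D_k^2$, which is at most the first term of (6).

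For (a), we have $\alpha_k\le1296\,\delta/D_k$ and $3/(1-h)\le4$. For (b), we have $\alpha_k\le144\,\delta/D_k$ and $3/(1-h)\le6$. In both cases, the second term of (5) is at most

$$
\frac{5184\,\nu^2}{D_k}\le\frac{9^2\times8^2\,\sigma^2(1+\|z^\star\|^2)}{D_k},
$$

which is the second term of (6). ∎
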